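\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mean}{mean}

\title{\bf Classical Measurement Error without Side Information: Nearly Parametric Rates for Typical Gaussian Process Curves and Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

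\begin{document}
\maketitle

\begin{abstract}
Correcting a regression for measurement error usually requires the error distribution or replicate measurements. Even with a known normal error, the standard nonparametric rates are logarithmic. We study Classical error in a scalar covariate with values in a known bounded interval. The regression function, the covariate distribution, and the distributions of the measurement and response errors are all unknown. The errors are only assumed to be independent of each other and of the covariate, with mean zero and finite variance. We construct a Bayesian Nonparametric Learning posterior that contracts in supremum norm at rate $n^{-1/2+\eta}$ for every $\eta>0$. This holds for almost every regression function drawn from a squared exponential Gaussian process, and almost every covariate distribution drawn independently from a sufficiently diffuse prior, such as a compactly supported Dirichlet process mixture. The exceptional set does not depend on the error distributions. The exponent $1/2$ cannot be improved. The rate is not uniform: over the unit ball of our function class, the minimax risk is at least of order $n^{-1/4}$ even when the errors are known to be standard normal.
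\end{abstract}

\section{Introduction}

Many studies relate an outcome to an exposure that can only be recorded imprecisely. A single blood test, for instance, stands in for a patient's long-term level of a biomarker. Regressing the outcome on the recorded value blurs the exposure--response curve, and collecting more patients does not remove the bias. This is the measurement error (ME) problem. The usual remedies need side information, in the form of a known error distribution, replicates or an instrument.

\citet{DD} asked for Bayesian inference that remains reliable when there are no replicates and prior beliefs about the ME are wrong. Their Robust-MEM method combines Dirichlet process (DP) priors with a loss based on the Maximum Mean Discrepancy (MMD). Its generalisation bounds contain terms that do not vanish with the sample size, including terms that measure the misspecification of the prior. This leaves open how accurately the regression function can be learned when the error distributions are simply unknown.

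We show that, under Classical error, it can be learned at nearly the parametric rate for typical draws from two widely used priors: a squared exponential Gaussian process (GP) for the regression function, and a DP mixture for a bounded scalar covariate. The result holds for every pair of independent, centred error distributions with finite variance. They may be normal, skewed or discrete, their characteristic functions may vanish, and their variances stay fixed as $n$ grows. The procedure uses no model for either of them.

\subsection{Paper outline}
Section \ref{sec:model} gives the model and related work, and Section \ref{sec:npl} recalls Bayesian Nonparametric Learning (NPL). Section \ref{sec:method} defines the posterior. Section \ref{sec:theory} states the results, which are proved in the Appendix.

\subsection{Notation}
Let $I=[-1,1]$ and $\|h\|_I=\sup_I|h|$. For a distribution $\Q$ on $\R^2$, we write $\phi_\Q$ for its characteristic function, $\mean(\Q)$ for its mean and $\Q^\otimes$ for the product of its two marginals. Convolution is denoted by $*$. The MMD is always taken with the kernel $\exp(-|z-z'|^2/2)$, so that
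\begin{equation}\label{eq:mmd}
\MMD^2(\Q,\Q')=\int|\phi_\Q-\phi_{\Q'}|^2\,d\mathcal N(0,\mathrm{Id}).
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\subsection{Classical Measurement Error}\label{sec:model}
We observe $n$ independent copies $(w_i,y_i)$ of
\begin{equation}\label{eq:model}
W=X+N,\qquad Y=g(X)+E,\qquad X\sim\P_X,\quad N\sim\F_N,\quad E\sim\F_E,
\end{equation}
where $X,N,E$ are mutually independent. All four of $g,\P_X,\F_N,\F_E$ are unknown. We suppose that $X$ takes values in a known bounded interval, rescaled to $I$. Its support may be smaller than $I$. The law of $(W,Y)$ is denoted by $\P$.

\paragraph{Frequentist Methods for ME}
For known normal ME, \citet{FT} showed that the minimax rate over H\"older classes is logarithmic. With known $\F_N$, \citet{CT} obtain faster rates when the design density and its product with $g$ have rapidly decaying Fourier transforms. For normal ME their bounds are polynomial only under a decay that no compactly supported density has.

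Without side information, \citet{SH} proved that \eqref{eq:model} is identified outside a small parametric family, under regularity conditions. \citet{GLL} proved identification for light-tailed signals with dependent components and obtained logarithmic rates for the density of the signal. Logarithmic rates for its support are given by \citet{CGL}. Closest in rate to our result, \citet{CG} estimate one parameter, the radius of a sphere, at an almost parametric rate under unknown noise. They proceed through a bound on the characteristic function of the signal near the origin, stated for closed classes of dependent signals. We do not use that bound. Proposition \ref{prop:lower}(ii) shows that control near the origin does not by itself give the same rate for a curve.

\paragraph{Bayesian Approaches to ME}
\citet{BCR} fit splines under normal errors. \citet{Zhou} combine a squared exponential GP with a DP mixture, and prove posterior contraction when the ME is normal with variance tending to zero. \citet{Chen} improve on Robust-MEM by letting the responses inform the imputed covariates. They prove convergence to the minimiser of a limiting MMD criterion, which recovers the truth when the working model is correct. We know of no earlier polynomial rate for a nonparametric regression function that allows both error distributions to be unknown and arbitrarily smooth.

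\paragraph{Polynomial Methods}
Our proof uses low-degree polynomials in two variables that almost vanish on an analytic curve, a device familiar from Diophantine geometry \citep{BP}. Vanishing polynomials are used to recover graphs from moments by \citet{Marx}, and algebraic sets from noisy data by \citet{GS}. Proving a generic rank statement from one explicit example is also standard; see \citet{LK} for noisy curves. We need a quantitative version in growing dimension. Our elimination of the ME through two copies of the covariate is related to the cross-relation method of blind channel identification \citep{Xu}.

\section{Bayesian Nonparametric Learning}\label{sec:npl}
NPL \citep{Lyddon,Fong} places a DP prior on the distribution of the data and defines the parameter as the minimiser of a loss. MMD losses were brought into this framework by \citet{DKDB}. We put the prior $\DP(c,\F)$ on the law of the \emph{observed} pair $(W,Y)$, where $c>0$ and $\F$ is any distribution on $\R^2$ with finite second moments. The posterior is
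\begin{equation}\label{eq:dp}
\Q\sim\DP(c+n,\F'),\qquad \F'=\frac{c}{c+n}\F+\frac1{c+n}\sum_{i=1}^n\delta_{(w_i,y_i)}.
\end{equation}
Beliefs about the ME can be expressed through $\F$, and they need not be correct.

\section{Methodology}\label{sec:method}

\subsection{Choice of Loss Function}
A parameter is a pair $\theta=(h,\G)$. Here $\G$ is a probability measure on $I$, and $h$ is an entire function, real on $\R$, with
\[
\|h\|_*:=\sup_{x\in\C}|h(x)|e^{-|x|^3}<\infty .
\]
Let $\nu_\theta$ be the law of $(X',h(X'))$ for $X'\sim\G$, and let $\nu_0$ correspond to $\theta_0=(g,\P_X)$. Define
\begin{equation}\label{eq:loss}
\Loss(\Q,\theta)=\MMD\big(\Q*\nu_\theta^\otimes,\ \Q^\otimes*\nu_\theta\big)+|\mean(\Q)-\mean(\nu_\theta)|.
\end{equation}
By \eqref{eq:mmd}, the first term is the square root of the contrast of \citet{GLL}, with a Gaussian weight. The second term fixes the location. Since $\P=\nu_0*(\F_N\times\F_E)$ and $\P^\otimes=\nu_0^\otimes*(\F_N\times\F_E)$, we have $\Loss(\P,\theta_0)=0$ for all centred errors.

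\subsection{NPL with Unknown Error Distributions}
Put $\pi_n=n^{-1/2}\log n$. A posterior draw is produced in two steps:
\begin{enumerate}
\item Sample $\Q$ from \eqref{eq:dp}.
\item Return $\theta^\star=(h^\star,\G^\star)$ minimising $\Loss(\Q,\theta)+\pi_n\|h\|_*$ to within $\pi_n$.
\end{enumerate}
Any measurable choice may be used in the second step, and one exists (Appendix \ref{app:contraction}). The NPL posterior $\Pi_n$ is the law of $\theta^\star$ given the data.

\section{Contraction of the NPL Posterior}\label{sec:theory}

\subsection{Target \& Assumptions}
For a fixed integer $J\ge2$, we measure the error in the regression function and in the first $J$ moments of the covariate:
\[
\err_J(\theta)=\|h-g\|_I+\max_{j\le J}\Big|\int x^j\,d(\G-\P_X)\Big|.
\]

\begin{assumption}\label{a:errors}
The errors $N$ and $E$ have mean zero and finite variance.
\end{assumption}

The next two assumptions define the measure $\Pi$ on pairs $(g,\P_X)$ to which ``almost every'' refers. The procedure does not use $\Pi$.

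\begin{assumption}\label{a:gp}
Under $\Pi$, $g$ is a GP with covariance $\sigma^2\exp\{-(x-x')^2/(2\varsigma^2)\}$, where $\sigma,\varsigma>0$. Its mean $g_0$ is entire, real on $\R$, and satisfies $|g_0(x)|\le Ce^{C|x|^2}$ on $\C$.
\end{assumption}

\begin{assumption}\label{a:design}
Under $\Pi$, $\P_X$ is independent of $g$ and almost surely has a density on $I$. There are a constant $C$ and events $\Omega_L$, determined by $\P_X$ and auxiliary variables independent of $g$, which almost surely hold for all large $L$ and satisfy
\[
\Pi\Big(\Omega_L\cap\Big\{\Big(\int x^j\,d\P_X\Big)_{j=1}^L\in A\Big\}\Big)\le e^{CL^2}\,\mathrm{Leb}(A)
\quad\text{for all Borel }A\subset\R^L.
\]
\end{assumption}

Assumption \ref{a:design} says that the moments of the design are not concentrated on extremely small sets. It asks for no smoothness of the density. Examples are given in Section \ref{sec:special}.

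\subsection{Main results}

\begin{theorem}[Contraction]\label{thm:main}
Under Assumptions \ref{a:gp} and \ref{a:design}, the following holds for $\Pi$-almost every $(g,\P_X)$. For all $\F_N,\F_E$ satisfying Assumption \ref{a:errors}, all $J$ and all $\eta>0$,
\[
\E_{(w,y)_{1:n}\sim\P}\Big[\Pi_n\big(\err_J(\theta)>n^{-1/2+\eta}\big)\Big]\longrightarrow0 .
\]
\end{theorem}

The truth is held fixed in this statement, and the error distributions may be chosen after $(g,\P_X)$. The theorem follows from an inequality for the population loss.

\begin{theorem}[Stability]\label{thm:stab}
Under Assumptions \ref{a:gp} and \ref{a:design}, the following holds for $\Pi$-almost every $(g,\P_X)$. For all $\F_N,\F_E$ satisfying Assumption \ref{a:errors}, all $J$, $B<\infty$ and $\eta\in(0,1)$, there is $C<\infty$ such that
\[
\err_J(\theta)\le C\,\Loss(\P,\theta)^{1-\eta}\qquad\text{whenever }\|h\|_*\le B .
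\]
\end{theorem}

We describe the idea. A loss of size $e^{-\Lambda}$ controls integrals of polynomials of degree $o(\Lambda/\log\Lambda)$, up to an unknown convolution in each coordinate. Polynomials in $x$ of this degree cannot resolve $g$ to accuracy $e^{-\Lambda}$. Polynomials in $(x,y)$ are far more numerous, and on a typical graph $y=g(x)$ they reproduce almost all polynomials in $x$ of a much higher degree $L$. The data therefore depend on about $L$ moments of the design, whereas a competing curve and the two convolutions have only $o(L)$ effective parameters. For a typical design, a competitor can then match the data only if the convolutions carry most polynomials vanishing on one curve to polynomials vanishing on the other. An algebraic argument shows that this forces the convolutions to be trivial and the curves to agree.

\subsection{Special cases}\label{sec:special}

\begin{proposition}[DP mixtures]\label{prop:dp}
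Let $\mathbb H\sim\DP(c_0,\mathbb H_0)$ be independent of $g$, where $c_0>0$ and $\mathbb H_0$ has a bounded density on $[-\frac12,\frac12]$. Fix absolutely continuous distributions $\mathbb K$ on $[-\frac12,\frac12]$ and $\P_*$ on $I$, and $\gamma\in(0,1]$. Then $\P_X=(1-\gamma)\P_*+\gamma\,\mathbb H*\mathbb K$ satisfies Assumption \ref{a:design}.
\end{proposition}

Since $\sigma$ and $\gamma$ can be arbitrarily small, Theorem \ref{thm:main} applies after an arbitrarily small random perturbation of any polynomial regression function and any design density on $I$.

\begin{corollary}\label{cor}
Let Assumptions \ref{a:errors}--\ref{a:design} hold and let $\eta>0$.
\begin{enumerate}
\item[(i)] For $\Pi$-almost every $(g,\P_X)$, the MMD between the laws of $(X,g(X)+E)$ and $(X,h^\star(X)+E)$ is $o_P(n^{-1/2+\eta})$.
\item[(ii)] For $\Pi$-almost every $(g,\P_X)$, if $\E N^4<\infty$ then $\Var_\Q(W)-\Var_{\G^\star}(X)=\Var(N)+o_P(n^{-1/2+\eta})$.
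\item[(iii)] Extend $\Pi$ by any prior on error distributions satisfying Assumption \ref{a:errors}, and let $\tilde g$ be drawn from the ordinary posterior of $g$. Under the joint law of the parameters, the data and $\tilde g$, we have $\Pr(\|\tilde g-g\|_I>n^{-1/2+\eta})\to0$.
\end{enumerate}
\end{corollary}

Part (i) concerns the generalisation error of \citet{DD}, evaluated with the true response noise. Part (ii) shows that the ME variance, which many corrections take as an input, is learned at the same rate. Finally, we record two limits on possible improvements.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $N$ and $E$ be standard normal, and let this be known.
\begin{enumerate}
\item[(i)] Fix $\P_X$, $\eta>0$ and any estimators $\hat g_n$. Under Assumption \ref{a:gp}, the set of $g$ for which $\Pr_g(\|\hat g_n-g\|_I\le n^{-1/2-\eta})\to1$ has probability zero.
\item[(ii)] If $X$ is known to be uniform on $I$, then $\inf_{\hat g_n}\sup_{\|g\|_*\le1}\E_g\|\hat g_n-g\|_I\gtrsim n^{-1/4}$.
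\end{enumerate}
\end{proposition}

\section{Conclusion}
For typical squared exponential curves and typical bounded designs, Classical ME costs at most a factor $n^{o(1)}$ relative to the parametric rate, even when both error distributions are unknown. The result is asymptotic, and its constants depend on the truth and may be very large. It relies on the response error being independent of the covariate. We have not addressed the computation of the minimiser or the coverage of credible sets. Berkson error, several covariates and rougher regression functions are not covered by our proof.

\begin{thebibliography}{99}\small
\bibitem[Berry et al.(2002)]{BCR} Berry, S. M., Carroll, R. J. and Ruppert, D. (2002). Bayesian smoothing and regression splines for measurement error problems. \emph{J. Amer. Statist. Assoc.} 97, 160--169.
\bibitem[Bombieri and Pila(1989)]{BP} Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 337--357.
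\bibitem[Capitao-Miniconi and Gassiat(2022)]{CG} Capitao-Miniconi, J. and Gassiat, E. (2022). Deconvolution of spherical data corrupted with unknown noise. arXiv:2203.00654.
\bibitem[Capitao-Miniconi et al.(2023)]{CGL} Capitao-Miniconi, J., Gassiat, E. and Leh\'ericy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
\bibitem[Chen et al.(2025)]{Chen} Chen, M., Dellaporta, C., Berrett, T. B. and Damoulas, T. (2025). Total robustness in Bayesian nonlinear regression. arXiv:2510.03131.
\bibitem[Comte and Taupin(2007)]{CT} Comte, F. and Taupin, M.-L. (2007). Nonparametric estimation of the regression function in an errors-in-variables model. \emph{Statist. Sinica} 17; arXiv:math/0511111.
\bibitem[Dellaporta and Damoulas(2023)]{DD} Dellaporta, C. and Damoulas, T. (2023). Robust Bayesian inference for measurement error misspecification: the Berkson and Classical cases. arXiv:2306.01468.
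\bibitem[Dellaporta et al.(2022)]{DKDB} Dellaporta, C., Knoblauch, J., Damoulas, T. and Briol, F.-X. (2022). Robust Bayesian inference for simulator-based models via the MMD posterior bootstrap. \emph{AISTATS}.
\bibitem[Fan and Truong(1993)]{FT} Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1900--1925.
\bibitem[Fong et al.(2019)]{Fong} Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. \emph{ICML}.
\bibitem[Gassiat et al.(2022)]{GLL} Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\bibitem[Gonz\'alez-Sanz et al.(2025)]{GS} Gonz\'alez-Sanz, A., Mordant, G., Samperio, \'A. and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
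\bibitem[Kim and Pollard(1990)]{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Lo and Khoo(2024)]{LK} Lo, P. and Khoo, Y. (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.
\bibitem[Lyddon et al.(2018)]{Lyddon} Lyddon, S., Walker, S. and Holmes, C. (2018). Nonparametric learning from Bayesian models with randomized objective functions. \emph{NeurIPS}.
\bibitem[Marx et al.(2021)]{Marx} Marx, S., Pauwels, E., Weisser, T., Henrion, D. and Lasserre, J. B. (2021). Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constr. Approx.} 54, 391--429.
\bibitem[Schennach and Hu(2013)]{SH} Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.
\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
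\bibitem[Xu et al.(1995)]{Xu} Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.
\bibitem[Zhou et al.(2023)]{Zhou} Zhou, S., Pati, D., Wang, T., Yang, Y. and Carroll, R. J. (2023). Gaussian processes with errors in variables: theory and computation. \emph{J. Mach. Learn. Res.} 24; arXiv:1910.06235.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Outline}
Section \ref{app:scales} fixes conventions. Sections \ref{app:curve}--\ref{app:ident} prove three almost sure properties of $(g,\P_X)$, none of which involves the errors. Section \ref{app:stab} deduces Theorem \ref{thm:stab} from them by a deterministic argument. The remaining sections prove the other results.

\section{Proofs}

\subsection{Scales and conventions}\label{app:scales}
For a large integer $\Lambda$, put $\ell=\log\Lambda$ and
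\begin{gather*}
m=\lceil \exp(\ell^{0.9})\rceil,\qquad \lambda=\sqrt m,\qquad L=\lceil5\Lambda/\log\lambda\rceil,\qquad K=\exp(\Lambda\ell^{-0.4}),\qquad j_0=\lfloor20\Lambda/\ell\rfloor,\\
D_1=\lceil2L/m\rceil,\qquad D_2=\lceil\Lambda\ell^{-0.5}/m\rceil,\qquad M_1=\lceil\Lambda\ell^{-1.2}\rceil,\qquad M_2=\lceil\Lambda\ell^{-1.1}\rceil .
\end{gather*}
The $D_i$ will bound degrees in $y$, and the $M_i$ degrees in $x$. We have $L\asymp\Lambda\ell^{-0.9}$, and $m=\Lambda^{o(1)}$ exceeds every power of $\ell$. In the list
\[
m^2,\quad D_1,\quad D_2,\quad M_1,\quad M_2,\quad j_0,\quad L,\quad \Lambda,
\]
each term is of smaller order than the next.

Call a quantity \emph{tame} if it is at most $e^{o(\Lambda)}$. Call it \emph{negligible} if it is $O(e^{-(1+\epsilon)\Lambda})$ for some $\epsilon>0$ independent of $\Lambda$. A tame multiple of a negligible quantity is negligible. For every fixed $C$,
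\begin{equation}\label{eq:tame}
K^C,\quad e^{CL},\quad e^{CmD_2},\quad \Lambda^{CM_2},\quad \lambda^{o(L)}\quad\text{are tame},\qquad\text{and}\qquad K^C\lambda^{-M_1}\to0 .
\end{equation}

For a power series $F$ in some of the variables $x,x',u,y,y'$, let $|F|_1$ and $|F|_2$ be the sum of absolute values and the Euclidean norm of its coefficients. Let $\|F\|$ and $\|F\|_2$ be the same norms after replacing $x,x',u$ by $\lambda x,\lambda x',\lambda u$. The norm $\|\cdot\|$ is submultiplicative. On the polynomial spaces below it is equivalent to $\|\cdot\|_2$ up to a power of $\Lambda$. Singular values refer to $\|\cdot\|_2$ unless stated otherwise. For a series $\varphi(x)$,
\begin{equation}\label{eq:schwarz}
\varphi\equiv0\pmod{x^L}\quad\Longrightarrow\quad\|\varphi\|_I\le|\varphi|_1\le\lambda^{-L}\|\varphi\|\le e^{-5\Lambda}\|\varphi\| .
\end{equation}
Write $F[h](x)=F(x,h(x))$, and $G[h,h](x,x')=G(x,h(x),x',h(x'))$. A polynomial in $(u,y,y')$ is regarded as a polynomial in $(x,y,x',y')$ through $u=x+x'$. Subscripts $y$ denote partial derivatives.

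We use two standard facts about polynomials of degree at most $j$. First, $|p|_1$ is equivalent, up to a factor $C^{j+1}$, to the $L^2$ norm or the supremum norm of $p$ on any fixed interval or square. Second, if $\P_X$ has a density, then for real polynomials on $I$,
\begin{equation}\label{eq:remez}
|p_1|_1\,|p_2|_1\le C^{j+1}\|p_1p_2\|_{L^2(\P_X)} .
\end{equation}
Indeed, Remez's inequality gives $|p_i|\ge(\mu/8)^j\|p_i\|_I$ outside a set of length at most $\mu$. For a small fixed $\mu$, every such set has $\P_X$-measure at most $1/4$.

Finally, Assumption \ref{a:gp} gives the representation
\begin{equation}\label{eq:series}
g(x)=g_0(x)+\sigma e^{-x^2/(2\varsigma^2)}\sum_{j\ge0}\xi_j\frac{(x/\varsigma)^j}{\sqrt{j!}},\qquad \xi_j\overset{iid}{\sim}\mathcal N(0,1).
\end{equation}
Almost surely $|\xi_j|=O(2^j)$, so the Cauchy--Schwarz inequality gives $|g(x)|\le Ce^{C|x|^2}$ on $\C$. Hence $\|g\|_*<\infty$, and Cauchy's estimate on $|x|=2\lambda$ gives $\|g\|\le e^{Cm}$.

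\subsection{Interpolation on a typical curve}\label{app:curve}
Consider the real linear maps
\begin{align*}
\mathsf J_1&:F\mapsto(F[g],F_y[g])\bmod x^L&&\text{on }\operatorname{span}\{x^jy^l:\ j<2m,\ j+ml<L\},\\
\mathsf J_2^g&:F\mapsto F[g,g]\bmod\text{total degree }2L&&\text{on }\operatorname{span}\{u^jy^ly'^{l'}:\ j<m^2,\ j+m(l+l')<2L\}.
\end{align*}
In both domains the degree in the $y$ variables is at most $D_1$. The \emph{good range} of such a map is the span of its left singular vectors with singular value at least $1/K$. On the good range the map has a linear right inverse of norm at most $K$.

\begin{lemma}\label{lem:curve}
Almost surely, as $\Lambda\to\infty$, the good range of $\mathsf J_1$ has codimension $O(\Lambda\ell^{-1.4})$ and the good range of $\mathsf J_2^g$ has codimension $o(L^2)$.
\end{lemma}

\begin{proof}
Use the scaled variables $z=x/\lambda$, $z'=x'/\lambda$ and $u/\lambda$. Let $R$ be the number of columns of the matrix. For $\mathsf J_1$ there are $2L$ rows and $R\ge2L-4m$. For $\mathsf J_2^g$ there are $L(2L+1)$ rows and $R\ge(2L-m^2)^2/2$.

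\emph{A model curve.} Suppose first that $g=z^m$. Both matrices then have integer entries, and truncation discards nothing. Both are injective. For $\mathsf J_1$, a polynomial in the kernel is divisible by $(y-z^m)^2$ and has degree below $2m$ in $z$, so it is zero. For $\mathsf J_2^g$, suppose $F(z+z',z^m,z'^m)\equiv0$. Then $F(\cdot,z^m,z'^m)$ vanishes at $\zeta z+\zeta'z'$ for all $m$th roots of unity $\zeta,\zeta'$. These $m^2$ points are distinct for generic $(z,z')$, so $F=0$.

Give $z,z',u$ weight one and $y,y'$ weight $m$. Give each row the weight of its monomial, plus $m$ if the row belongs to $F_y[g]$. The model matrix preserves weights. We can therefore select $R$ rows forming a block diagonal matrix with nonsingular integer blocks. Let $\mathfrak d(g)$ be the minor on these rows for a general $g$. If $g=z^m+O(z^{m+1})$, the selected matrix is block triangular with the same diagonal blocks. Hence $|\mathfrak d(g)|\ge1$ for every such $g$.

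\emph{The random curve.} Each entry is homogeneous in the Taylor coefficients of $g$. Its degree is the $y$-degree of its column, minus one for a row of $F_y[g]$. Thus $\mathfrak d$ is homogeneous of some degree $k\le RD_1$. By \eqref{eq:series},
\[
g=g^\perp+\xi e_m,\qquad e_m=z^me^{-x^2/(2\varsigma^2)},
\]
where $\xi$ is normal, independent of $g^\perp$, with standard deviation $\sigma\varsigma^{-m}\lambda^m/\sqrt{m!}\ge\sigma\varsigma^{-m}$. Given $g^\perp$, the minor is a polynomial in $\xi$ of degree $k$, with leading coefficient $\mathfrak d(e_m)$ of modulus at least one. P\'olya's inequality states that such a polynomial has modulus below $t^k$ on a subset of $\R$ of length at most $4t$. Take $t=\Lambda^{-2}\min(1,\sigma\varsigma^{-m})$. Then $|\mathfrak d(g)|<t^k$ has probability at most $2\Lambda^{-2}$. By the Borel--Cantelli lemma, almost surely
\[
|\mathfrak d(g)|\ge t^{RD_1}\ge e^{-CRL}\qquad\text{for all large }\Lambda .
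\]

By the Cauchy--Binet formula, the product of the $R$ singular values is at least $|\mathfrak d(g)|$. Each singular value is at most $e^{CL}$, because $\|g\|\le e^{Cm}$. The number below $1/K$ is therefore $O(RL/\log K)=O(R\ell^{-0.5})$. Adding the excess of rows over columns gives both claims.
\end{proof}

We use the statement about $\mathsf J_1$ in the following form.

\begin{lemma}\label{lem:jets}
Let $g$ satisfy the conclusion of Lemma \ref{lem:curve}, and let $\Lambda$ be large. For any real series $\varphi_0(x),\varphi_1(x)$ of finite norm, there are a real polynomial $v(x)$ and a polynomial $Q$ in the domain of $\mathsf J_1$ such that
\begin{gather*}
\|v\|=1,\qquad\deg v=O(\Lambda\ell^{-1.4}),\qquad\|Q\|\le K^2(\|\varphi_0\|+\|\varphi_1\|),\\
Q[g]\equiv v\varphi_0,\qquad Q_y[g]\equiv v\varphi_1\pmod{x^L}.
\end{gather*}
Moreover $|v|_1\ge1/K$, and $\int v^2\,d\P_X\ge1/K$ if $\P_X$ has a density.
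\end{lemma}

\begin{proof}
Requiring $(v\varphi_0,v\varphi_1)\bmod x^L$ to lie in the good range imposes $O(\Lambda\ell^{-1.4})$ linear conditions on $v$. There is a nonzero solution of that degree. Normalise it and apply the right inverse to obtain $Q$. The last claims follow from $|v|_1\ge\lambda^{-\deg v}\ge\exp(-C\Lambda\ell^{-0.5})$ and \eqref{eq:remez}.
\end{proof}

\subsection{A typical design}\label{app:design}
Let $V$ be the space of real polynomials of degree at most $M_2$ in $x$ and at most $D_2$ in $y$. Let $\mathcal G_\Lambda$ be the set of univariate polynomials of degree at most $j_0$ with coefficients in $e^{-5\Lambda}\mathbb Z\cap[-e^\Lambda,e^\Lambda]$. For a triple $(\tilde h,\tilde a,\tilde b)\in\mathcal G_\Lambda^3$, define
\[
\mathcal I=\{F\in V:F[\tilde h]\equiv0\bmod x^L\},\qquad
\mathsf AF=\big(\tilde a(\partial_x)\tilde b(\partial_y)F\big)[g]\bmod x^L .
\]
We regard $\mathsf A$ as a map from $(\mathcal I,\|\cdot\|_2)$ to the polynomials of degree below $L$ with the norm $|\cdot|_2$. Put $r=\lceil\Lambda\ell^{-0.95}\rceil$, so that $r=o(L)$.

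\begin{lemma}\label{lem:design}
Almost surely, for every $\epsilon>0$ and all large $\Lambda$, the following holds for every triple in $\mathcal G_\Lambda^3$. If
\begin{equation}\label{eq:designhyp}
\Big|\int\mathsf AF\,d\P_X\Big|\le e^{-(1+2\epsilon)\Lambda}\|F\|_2\qquad\text{for all }F\in\mathcal I,
\end{equation}
then at most $r$ singular values of $\mathsf A$ exceed $e^{-(1+\epsilon/2)\Lambda}$.
\end{lemma}

\begin{proof}
It suffices to prove the statement for each fixed rational $\epsilon$, with $e^{-(1+\epsilon)\Lambda}$ in the conclusion. Condition on $g$. Fix a triple for which more than $r$ singular values exceed $e^{-(1+\epsilon)\Lambda}$. The span of the corresponding left singular vectors contains orthonormal polynomials $p_1,\dots,p_r$ with zero constant term. They can be chosen without reference to $\P_X$. Each is $\mathsf AF$ for some $F\in\mathcal I$ with $\|F\|_2\le e^{(1+\epsilon)\Lambda}$. Thus \eqref{eq:designhyp} implies $|\int p_i\,d\P_X|\le e^{-\epsilon\Lambda}$ for all $i$.

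The vector of the first $L-1$ moments of $\P_X$ has Euclidean norm at most $\sqrt L$. These inequalities confine it to a set of volume at most $(2e^{-\epsilon\Lambda})^r(2\sqrt L)^L$. There are $\exp\{O(\Lambda^2/\ell)\}$ triples. By Assumption \ref{a:design}, the probability that $\Omega_{L-1}$ holds and some triple violates the statement is at most
\[
\exp\big\{O(L^2)+O(\Lambda^2/\ell)-\epsilon\Lambda^2\ell^{-0.95}\big\}.
\]
This is summable in $\Lambda$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Identification}\label{app:ident}
Let $\Phi_\theta(s,t)=\int e^{sx+ty}\,d\nu_\theta$ and $\Phi=\Phi_{\theta_0}$. Define
\begin{gather*}
a(s)=\frac{\Phi_\theta(s,0)}{\Phi(s,0)},\qquad b(t)=\frac{\Phi_\theta(0,t)}{\Phi(0,t)},\\
\mathcal B(s,t)=\Phi(s,t)\Phi_\theta(s,0)\Phi_\theta(0,t)-\Phi_\theta(s,t)\Phi(s,0)\Phi(0,t).
\end{gather*}
The characteristic functions compared in \eqref{eq:loss} differ by $\phi_{\F_N}(s)\phi_{\F_E}(t)\mathcal B(is,it)$. The first two factors are bounded away from zero on a small square $T\subset I^2$ centred at the origin. Also $(a'(0),b'(0))=\mean(\nu_\theta)-\mean(\P)$. Hence
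\begin{equation}\label{eq:local}
\|\mathcal B(i\cdot,i\cdot)\|_{L^2(T)}+|a'(0)|+|b'(0)|\le C\,\Loss(\P,\theta).
\end{equation}
The error distributions enter the proof of Theorem \ref{thm:stab} only through \eqref{eq:local}.

\begin{lemma}\label{lem:ident}
For $\Pi$-almost every $(g,\P_X)$, the only $\theta$ with $\mathcal B\equiv0$ and $a'(0)=b'(0)=0$ is $\theta_0$.
\end{lemma}

\begin{proof}
A continuous GP on a compact set, with $\Var(g(x)-g(x'))>0$ for $x\ne x'$, almost surely has a unique maximiser \citep[Lemma 2.6]{KP}. So $g$ has a unique maximiser $x^*$ on the support of $\P_X$. Also, $g$ is almost surely not periodic on $\R$. Indeed, if two values of $\xi_0$ in \eqref{eq:series} gave periodic functions, then $e^{-x^2/(2\varsigma^2)}$ would be almost periodic, which is false.

Suppose $\mathcal B\equiv0$. For real $s,t$,
\[
\frac{\Phi_\theta(s,t)}{\Phi_\theta(s,0)}=b(t)\frac{\Phi(s,t)}{\Phi(s,0)},\qquad
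\frac{\Phi_\theta(s,t)}{\Phi_\theta(0,t)}=a(s)\frac{\Phi(s,t)}{\Phi(0,t)} .
\]
Let $s\to\infty$ in the first identity. The exponentially tilted covariate distributions concentrate at the right endpoints of their supports, so $\log b$ is linear. As $b'(0)=0$, we get $b=1$.

Let $t\to\infty$ in the second identity, along a sequence on which the tilted versions of $\G$ converge weakly. The right side tends to $a(s)e^{sx^*}$. Hence $a$ is the moment generating function of a bounded random variable $Z$. Thus $\nu_\theta$ is the law of $(X+Z,g(X))$, with $Z$ independent of $X$. For each $\zeta$ in the support of $Z$, we have $h(x+\zeta)=g(x)$ on the infinite compact support of $\P_X$, and hence everywhere. Since $g$ is not periodic, $Z$ is constant, and $Z=a'(0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}
Fix $(g,\P_X)$ for which the preceding almost sure statements hold, and take $B\ge\|g\|_*$ without loss of generality. Suppose the inequality fails for every $C$. Then there are $\theta_i$ with $\|h_i\|_*\le B$ and
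\[
\Delta_i:=\err_J(\theta_i)>i\,\Loss(\P,\theta_i)^{1-\eta}.
\]
The $\Delta_i$ are bounded, so the losses tend to zero. By Montel's theorem and weak compactness, a subsequence of $\theta_i$ converges. By \eqref{eq:local} and Lemma \ref{lem:ident}, its limit is $\theta_0$. Thus $\Delta_i\to0$ along this subsequence.

Drop the index and put $\Lambda=\lceil\log(1/\Delta)\rceil$ and $d=h-g$. Then $\Delta\asymp e^{-\Lambda}$, and $\Loss(\P,\theta)\le\Delta^{1/(1-\eta)}$ is negligible. We will show that $\Delta$ is itself negligible, which is a contradiction.

\paragraph{Step 1: polynomial approximation.}
Cauchy's estimate bounds the $j$th Taylor coefficients of $g$ and $h$ by $B(3e/j)^{j/3}$. Since $\lambda=\Lambda^{o(1)}$, multiplying by $\lambda^j$ gives at most $Bj^{-j/4}$ for $j>j_0$. So the Taylor polynomials of degree $j_0$ approximate $g$ and $h$ to within $O(\Delta^4)$ in $\|\cdot\|$. The corresponding Taylor polynomial $d_0$ of $d$ is $O(\Delta)$ on $I$, so $\|d_0\|\le(C\lambda)^{j_0}\Delta$. Rounding the Taylor polynomial of $h$ gives $\tilde h\in\mathcal G_\Lambda$. By \eqref{eq:tame},
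\begin{equation}\label{eq:d}
\|d\|\le e^{o(\Lambda)}\Delta,\qquad\|h-\tilde h\|=O(\Delta^4),\qquad\|h\|+\|\tilde h\|\le e^{Cm}.
\end{equation}

\paragraph{Step 2: a moment identity.}
We have $|\mathcal B(s,t)|\le2e^{C(|s|+|t|)}$. Its Taylor polynomial of degree $j_0$ therefore approximates it to within $O(\Delta^4)$ on the unit bidisc. By \eqref{eq:local} and the equivalence of polynomial norms, $\mathcal B$ is negligible on that bidisc.

There is a fixed $\rho\in(0,1)$ such that, for $|s|,|t|\le2\rho$, the functions $\Phi(s,0)$, $\Phi(0,t)$, $a(s)$, $b(t)$ are holomorphic with moduli in $[\frac12,2]$. Put $\kappa(s,t)=a(s)b(t)$. Then $\Phi_\theta-\kappa\Phi$ is negligible on this bidisc. Apply $F(\partial_s,\partial_t)$ at the origin and use Cauchy's estimate. For $F\in V$ this costs a factor $\Lambda^{CM_2}\|F\|$. Hence
\begin{equation}\label{eq:moment}
\int F\,d\nu_\theta-\int\kappa(\partial)F\,d\nu_0\quad\text{is negligible, uniformly over }F\in V,\ \|F\|\le1 .
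\end{equation}
Here $\kappa(\partial)=a(\partial_x)b(\partial_y)$ acts on polynomials by a finite sum and has tame norm on $V$. Truncating $a$ and $b$ at degree $M_2$ and rounding gives $\tilde a,\tilde b\in\mathcal G_\Lambda$, and changes this operator by $O(\Delta^4)$.

\paragraph{Step 3: a rank bound.}
Say that a linear map between Hilbert spaces has \emph{essential rank} at most $k$ if it is within negligible operator norm of a map of rank at most $k$. Such bounds add under sums and are preserved by composition with maps of tame norm. Define
\[
\mathcal AF=(\kappa(\partial)F)[g],\qquad F\in V,
\]
with the norm $|\cdot|_2$ on the range. For $\|F\|\le1$, the norm $\|\mathcal AF\|$ is tame. By \eqref{eq:schwarz}, $\mathcal A$ has essential rank at most $L$.

Let $\mathcal I$ and $\mathsf A$ correspond to $(\tilde h,\tilde a,\tilde b)$. On $\mathcal I$, the maps $\mathcal A$ and $\mathsf A$ differ by $O(\Delta^3)$, also when the range carries $|\cdot|_1$. For $F\in\mathcal I$ with $\|F\|\le1$, \eqref{eq:schwarz} and \eqref{eq:d} give $\|F[h]\|_I=O(\Delta^3)$. Thus \eqref{eq:moment} gives \eqref{eq:designhyp} for some $\epsilon>0$. By Lemma \ref{lem:design}, $\mathcal A$ has essential rank at most $r$ on $\mathcal I$.

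Identify $V\otimes V$ with polynomials in $(x,y,x',y')$, and put
\[
\mathcal I_2=(\mathcal I\otimes V)\oplus(\mathcal I^\perp\otimes\mathcal I).
\]
This is the kernel of the tensor square of $F\mapsto F[\tilde h]\bmod x^L$. In particular, it contains every $G\in V\otimes V$ for which $G[\tilde h,\tilde h]$ has no terms of total degree below $2L$. From the two rank bounds,
\begin{equation}\label{eq:rank}
\mathcal A\otimes\mathcal A\ \text{ has essential rank at most }2rL=o(L^2)\text{ on }\mathcal I_2 .
\end{equation}

\paragraph{Step 4: two copies of the covariate.}
Let $U$ be the space of real polynomials of degree at most $M_2-2$ in $u$, and at most $D_2$ in each of $y,y'$. Put $\chi=a''a-(a')^2$ and
\[
\mathcal ZF=\big(\chi(\partial_u)b(\partial_y)b(\partial_{y'})F\big)[g,g],\qquad F\in U,
\]
again with $|\cdot|_2$ on the range. We claim that $\mathcal Z$ has essential rank $o(L^2)$.

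By \eqref{eq:d}, the matrices $\mathsf J_2^{\tilde h}$ and $\mathsf J_2^g$ differ by at most $e^{o(\Lambda)}\Delta=o(1/K)$ in operator norm, and so do their singular values. By Lemma \ref{lem:curve}, $\mathsf J_2^{\tilde h}$ has a linear right inverse of norm at most $2K$ on a subspace of codimension $o(L^2)$. The map $F\mapsto xF[\tilde h,\tilde h]$ has tame norm on $U$. Hence there are a subspace $U'\subset U$ of codimension $o(L^2)$ and a linear map $F\mapsto F^\sharp$ from $U'$ to $U$, of tame norm, such that
\[
G=xF-F^\sharp\qquad\text{satisfies}\qquad G[\tilde h,\tilde h]\equiv0\ \text{ modulo total degree }2L .
\]
Both $G$ and $(x-x')G$ belong to $\mathcal I_2$.

For a power series $\mathcal K(s,t,s',t')$, write $\mathcal K(\partial)=\mathcal K(\partial_x,\partial_y,\partial_{x'},\partial_{y'})$. Leibniz's rule gives
\[
\mathcal K(\partial)(xG)=x\,\mathcal K(\partial)G+(\partial_s\mathcal K)(\partial)G,
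\]
and likewise for $x'$. Take $\mathcal K=\kappa(s,t)\kappa(s',t')$ and
\[
\mathcal W=(\partial_s-\partial_{s'})\mathcal K=\{a'(s)a(s')-a(s)a'(s')\}\,b(t)b(t').
\]
On polynomials in $(u,y,y')$, both $\partial_x$ and $\partial_{x'}$ equal $\partial_u$. Since $\mathcal W$ vanishes at $s=s'$, the operator $\mathcal W(\partial)$ annihilates $F$ and $F^\sharp$. Also $\partial_s\mathcal W=\chi(s)b(t)b(t')$ at $s=s'$. Therefore
\[
\mathcal K(\partial)\big((x-x')G\big)-(x-x')\,\mathcal K(\partial)G=\mathcal W(\partial)G=\chi(\partial_u)b(\partial_y)b(\partial_{y'})F .
\]
Restricting to the graph of $g$ gives, for $F\in U'$,
\[
\mathcal ZF=(\mathcal A\otimes\mathcal A)\big((x-x')G\big)-(x-x')\,(\mathcal A\otimes\mathcal A)G .
\]
By \eqref{eq:rank}, $\mathcal Z$ has essential rank $o(L^2)$ on $U'$. The orthogonal complement of $U'$ has dimension $o(L^2)$, which proves the claim.

\paragraph{Step 5: the convolution in $x$ is trivial.}
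Let $\mathcal Z_0$ have rank $o(L^2)$ and be negligibly close to $\mathcal Z$. For a real polynomial $p(x,x')$, let $\omega_p(\varphi)$ be the inner product of $p$ and $\varphi$ associated with $\|\cdot\|_2$. Require that $\omega_p$ vanish on the range of $\mathcal Z_0$, and that $p$ lie in the good range of $\mathsf J_2^g$. These are $o(L^2)$ linear conditions, so there is a solution with $\|p\|_2=1$ and $\deg p=o(L)$.

With respect to $|\cdot|_2$, the functional $\omega_p$ has norm at most $\lambda^{\deg p}$, which is tame. So $\omega_p\circ\mathcal Z$ has negligible norm. Also $p=\mathsf J_2^gF_*$ for some $F_*$ with $\|F_*\|_2\le K$, and therefore $\omega_p(F_*[g,g])=1$. Define the entire function
\[
\Psi(s,t,t')=\omega_p\big(e^{s(x+x')+tg(x)+t'g(x')}\big)=\sum_{l,l'}\Psi_{ll'}(s)\,t^lt'^{l'} .
\]
It is tame on the unit polydisc, and has the following two properties.
\begin{enumerate}
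\item[(a)] The Taylor coefficients of $\chi(s)b(t)b(t')\Psi(s,t,t')$ of degrees at most $(M_2-2,D_2,D_2)$ are uniformly negligible. Indeed, its derivative of order $(j,l,l')$ at zero is $\omega_p(\mathcal Z(u^jy^ly'^{l'}))$.
\item[(b)] For some $j<m^2$ and $l,l'\le D_1$, the coefficient of $s^j$ in $\Psi_{ll'}$ has modulus at least $e^{-o(\Lambda)}$. Indeed, $F_*(\partial)\Psi(0)=1$.
\end{enumerate}

Put $\tau=e^{-3\Lambda/M_2}$ and $\tau'=e^{-3\Lambda/D_2}$, both of which tend to zero. The product in (a) is tame on the polydisc of radius $\rho$. Its Taylor terms not covered by (a) therefore sum to at most $e^{-3\Lambda+o(\Lambda)}$ when $|s|\le\tau$ and $|t|,|t'|\le\tau'$. As $|b|\ge1/2$, the function $\chi\Psi$ is negligible on this small polydisc.

Take $l,l'$ from (b) and apply Cauchy's estimate in $t,t'$. The cost $(\tau')^{-2D_1}$ is tame because $D_1=o(D_2)$. So $\varepsilon:=\sup_{|s|\le\tau}|\chi\Psi_{ll'}|$ is negligible. Since $(2/\tau)^{m^2}$ is tame, (b) gives a tame $K_1\ge1$ and a point $s_0$ with $|s_0|\le\tau/2$ such that
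\[
|\Psi_{ll'}(s_0)|\ge1/K_1,\qquad\sup_{|s|\le\tau}|\Psi_{ll'}|\le K_1 .
\]
Let $P_s$ denote the Poisson integral over the circle of radius $\tau$. For $|s|\le\tau/2$, Harnack's inequality gives $P_s\le9P_{s_0}$ on nonnegative functions. By subharmonicity,
\[
\log|\chi(s)|\le\log\frac{\varepsilon}{K_1}+P_s\log\frac{K_1}{|\Psi_{ll'}|}
\le\log\frac{\varepsilon}{K_1}+9\log\frac{K_1}{|\Psi_{ll'}(s_0)|}\le\log(\varepsilon K_1^{17}).
\]
Thus $(\log a)''=\chi/a^2$ is negligible on $|s|\le\tau/2$. We have $a(0)=1$, and $a'(0)$ is negligible by \eqref{eq:local}. So $a-1$ is negligible on that disc.

Because $M_1=o(M_2)$, the factor $(2/\tau)^{2M_1}$ is tame. The coefficients of $a-1$ up to degree $2M_1$ are therefore uniformly negligible. Let $V_1\subset V$ consist of the polynomials of degree at most $2M_1$ in $x$ and at most $D_1$ in $y$. Then \eqref{eq:moment} becomes
\begin{equation}\label{eq:moment2}
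\int F\,d\nu_\theta-\int b(\partial_y)F\,d\nu_0\quad\text{is negligible for }F\in V_1\text{ of tame norm}.
\end{equation}
Taking $F=x^j$ shows that the moment term in $\err_J(\theta)$ is negligible.

\paragraph{Step 6: the convolution in $y$ is trivial.}
Write $b(t)=\sum_jb_jt^j$. Then $b_0=1$, and $b_1$ is negligible by \eqref{eq:local}. Let $l$ maximise $|b_l|$ over $2\le l\le D_1$. Split
\[
F_0:=\frac{(y-g(x))^l}{l!}=F_1+(x/\lambda)^{M_1}F_2,
\]
where $F_1$ contains the terms of degree below $M_1$ in $x$. Both $F_1$ and $F_2$ have norm at most $e^{CL}$ and degree at most $D_1$ in $y$. Apply Lemma \ref{lem:jets} with $\varphi_0=F_2[g]$ and $\varphi_1=(F_2)_y[g]$. Put $H=Q-vF_2$, so that $\|H\|\le K^3$ and $H[g]\equiv H_y[g]\equiv0\pmod{x^L}$. Define
\[
F=v^2F_1+v\,(x/\lambda)^{M_1}Q=v^2F_0+v\,(x/\lambda)^{M_1}H .
\]
The first expression shows that $F\in V_1$ and that its norm is tame. The second, with \eqref{eq:schwarz}, shows that $F[g]$ and $F_y[g]$ are $O(\Delta^4)$ on $I$. Taylor's formula in $y$ then gives $\|F[h]\|_I\le e^{o(\Lambda)}\Delta^2$. By \eqref{eq:moment2}, $\int b(\partial_y)F\,d\nu_0$ is negligible.

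On the other hand, $(b(\partial_y)F_0)[g]=b_l$. On $I$ we have $|v|\le1$ and
\[
\sum_{j=2}^{D_1}\big|(\partial_y^jH)[g]\big|\le(CD_1)^{D_1+1}\|H\|\le K^4 .
\]
By the choice of $l$,
\[
\Big|\int b(\partial_y)F\,d\nu_0\Big|\ge|b_l|\Big(\int v^2\,d\P_X-K^4\lambda^{-M_1}\Big)-O(\Delta^4)\ge\frac{|b_l|}{2K}-O(\Delta^4),
\]
where we used Lemma \ref{lem:jets} and \eqref{eq:tame}. Hence $b_1,\dots,b_{D_1}$ are uniformly negligible, and
\begin{equation}\label{eq:moment3}
\int F\,d\nu_\theta-\int F\,d\nu_0\quad\text{is negligible for }F\in V_1\text{ of tame norm}.
\end{equation}

\paragraph{Step 7: the curves agree.}
Apply Lemma \ref{lem:jets} again, now with $\varphi_0=-d^2/\Delta$ and $\varphi_1=d/\Delta$. These have tame norm by \eqref{eq:d}. With the new $v$ and $Q$, the polynomial $F=vQ$ belongs to $V_1$ and has tame norm. On $I$,
\[
F[g]=-v^2d^2/\Delta+O(\Delta^4),\qquad F_y[g]=v^2d/\Delta+O(\Delta^4).
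\]
Taylor's formula gives $F[h]=F[g]+d\,F_y[g]+O(e^{o(\Lambda)}\Delta^2)$, which is negligible on $I$. By \eqref{eq:moment3},
\[
\int v^2d^2\,d\P_X=O(\Delta^{2+\epsilon})\qquad\text{for some }\epsilon>0 .
\]
Thus $\|vd_0\|_{L^2(\P_X)}$ is negligible, with $d_0$ as in Step 1. Both $v$ and $d_0$ have degree at most $j_0$, and $|v|_1\ge1/K$. By \eqref{eq:remez}, $|d_0|_1$ is negligible, and so is $\|d\|_I$. Together with Step 5, this shows that $\Delta=\err_J(\theta)$ is negligible. This contradicts $\Delta\asymp e^{-\Lambda}$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:contraction}
Using subscripts for marginals, put
\[
\varrho(\Q,\Q')=\MMD(\Q,\Q')+\MMD(\Q_W,\Q'_W)+\MMD(\Q_Y,\Q'_Y)+|\mean(\Q)-\mean(\Q')|.
\]
Characteristic functions are bounded by one. By \eqref{eq:mmd}, $|\Loss(\Q,\theta)-\Loss(\Q',\theta)|\le\varrho(\Q,\Q')$ for every $\theta$. The metric $\varrho$ is separable. To obtain a measurable choice of $\theta^\star$, cover the distributions with a finite mean by countably many balls of radius $\pi_n/3$. Then assign to $\Q$ a $\pi_n/3$-minimiser at the centre of the first ball that contains it.

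Each term of $\varrho(\Q,\P)$ is the norm of $\int\varphi\,d(\Q-\P)$, for a Hilbert-valued $\varphi$ that is square integrable under $\P$ and $\F$. The variance formula for the DP gives
\[
\E\Big[\Big\|\int\varphi\,d(\Q-\F')\Big\|^2\ \Big|\ \text{data}\Big]\le\frac{1}{c+n+1}\int\|\varphi\|^2\,d\F' .
\]
Also $\|\int\varphi\,d(\F'-\P)\|=O_P(n^{-1/2})$. So $\varrho(\Q,\P)\le\pi_n$ with probability tending to one. On this event, comparison with $\theta_0$ gives
\[
\Loss(\P,\theta^\star)+\pi_n\|h^\star\|_*\le\pi_n(3+\|g\|_*).
\]
Theorem \ref{thm:stab} with $B=3+\|g\|_*$ gives $\err_J(\theta^\star)\le C\pi_n^{1-\eta}=o(n^{-1/2+\eta})$. This proves Theorem \ref{thm:main}.

For Corollary \ref{cor}(i), the feature map of the kernel is $1$-Lipschitz, so the MMD is at most $\|h^\star-g\|_I$. For (ii), the finite fourth moment gives $\Var_\Q(W)=\Var(X)+\Var(N)+O_P(n^{-1/2})$; the part of $\Q$ drawn from $\F$ contributes only $O_P(1/n)$. Now use Theorem \ref{thm:main} with $J=2$. For (iii), dominated convergence gives $\|h^\star-g\|_I=o_P(n^{-1/2+\eta})$ under the joint law. Draw $h^\star$ and $\tilde g$ independently given the data. Then $(h^\star,\tilde g)$ has the same law as $(h^\star,g)$, and the triangle inequality finishes the proof. \qed

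\subsection{Proof of Proposition \ref{prop:dp}}
The distribution $\P_X$ has a density on $I$. Its first $L$ moments are a triangular affine function of those of $\mathbb H$, with determinant $\gamma^L$. It therefore suffices to treat the moments of $\mathbb H$. Write $\mathbb H=\sum_i\beta_i\delta_{Z_i}$ in stick-breaking form, and let
\[
\Omega_L=\Big\{\prod_{i\le L}\beta_i\prod_{i<j\le L}|Z_i-Z_j|\ge e^{-CL^2}\Big\}.
\]
The strong law gives $i^{-1}\log\beta_i\to-1/c_0$. The strong law for U-statistics applies to $\log|Z_i-Z_j|$, which is integrable. For a large fixed $C$, the event $\Omega_L$ thus holds for all large $L$, almost surely.

Condition on the weights and on $(Z_i)_{i>L}$. The map from $(Z_1,\dots,Z_L)$ to the first $L$ moments has Jacobian of modulus $L!\prod_i\beta_i\prod_{i<j}|Z_i-Z_j|$. By B\'ezout's theorem, each value has at most $L!$ preimages with nonzero Jacobian. Let $C_0$ bound the density of $\mathbb H_0$. By the change of variables formula, the probability that $\Omega_L$ holds and the moments lie in $A$ is at most $C_0^Le^{CL^2}\mathrm{Leb}(A)$. \qed

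\subsection{Proof of Proposition \ref{prop:lower}}
(i) Condition on all coefficients in \eqref{eq:series} except $\xi_0=\xi$. Let $q_n(\xi)$ be the probability that $\|\hat g_n-g\|_I\le n^{-1/2-\eta}$. Increasing $\xi$ by $t_n=3n^{-1/2-\eta}/\sigma$ moves $g$ by $3n^{-1/2-\eta}$ in $\|\cdot\|_I$. The Kullback--Leibler divergence between the two sample distributions is $O(n^{-2\eta})$, even if $X$ is observed. Hence $q_n(\xi)+q_n(\xi+t_n)\le1+o(1)$, uniformly in $\xi$. Suppose $q_n\to1$ on a bounded set $A$. Integrate the inequality over $A\cap(A-t_n)$, whose measure tends to $\mathrm{Leb}(A)$. This gives $2\,\mathrm{Leb}(A)\le\mathrm{Leb}(A)$, so $A$ is null.

(ii) We use moment matching for normal mixtures, as in \citet{WY}. Let $\delta=c_1n^{-1/4}$, and let $j$ be the least integer with $j!\ge\delta^{-2}$. Put $g_\pm=\pm\delta\mathsf P_j$, where $\mathsf P_j$ is the Legendre polynomial with $\|\mathsf P_j\|_I=1$. From $|\mathsf P_j(x)|\le(2|x|+1)^j$ we get $\|\mathsf P_j\|_*\le C^jj^{j/3}$. As $\delta^2<1/(j-1)!$, we have $\|g_\pm\|_*\le1$ for large $n$.

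Let $p_\pm$ be the densities of $(W,Y)$, and let $\varphi$ be the standard normal density on $\R^2$. Both $X$ and $g_-(X)$ are centred and bounded by one, so Jensen's inequality gives $p_-\ge\varphi/e$. Let $\mu_{il}=\E[X^i(g_+(X)^l-g_-(X)^l)]$. This vanishes for even $l$, and for $l=1$ with $i<j$. Otherwise $|\mu_{il}|\le2\delta^l$. Expanding $p_\pm/\varphi$ in Hermite polynomials gives
\[
\int\frac{(p_+-p_-)^2}{p_-}\le e\sum_{i,l}\frac{\mu_{il}^2}{i!\,l!}\le C\Big(\frac{\delta^2}{j!}+\delta^6\Big)\le C\delta^4 .
\]
For small $c_1$, the two sample distributions are within total variation distance $1/2$. Since $\|g_+-g_-\|_I=2\delta$, Le Cam's two-point inequality gives the claim. \qed

\end{document}
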